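\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\tilde{\Omega}}
\newcommand{\Oh}{\hat{\Omega}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\title{Matrix completion with adversarial columns:\\ A sharp robustness threshold for every incoherent matrix}
\author{Claude}
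\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact completion of an $m\times n$ matrix of rank $r$ and incoherence $\mu$, sampled at rate $p$, when an adversary inserts $\gamma n$ arbitrary columns. Let $N=m+n$. Chen, Xu, Caramanis and Sanghavi showed that $\gamma\lesssim p/((\mu r)^{3/2}\log^3N)$ can be tolerated, and that $\gamma\ge 2p/(\mu r)$ cannot in the worst case. We determine the threshold, including its constant, for each individual matrix. Once $p\gg\mu r\log N/\min(m,n)$, the tolerable number of corrupted columns is $(1\pm o(1))pd$, where $d$ is the minimum Hamming weight of a nonzero vector in the row space. In the worst case the threshold is $\gamma=p/(\mu r)$, and we attain it in polynomial time. For columns in general position it is $\gamma=p$, whatever the rank. At the sampling rate of Chen et al., we attain this larger threshold in time $(2\mu r)^{O(\mu r)}\mathrm{poly}(N)$. The adversary may see the whole sample before acting.
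\end{abstract}

\section{Introduction}

An incoherent low-rank matrix is determined by a small random sample of its entries, and nuclear norm minimization finds it \cite{CR,CT,Gross,Chen,DC}. For an $m\times n$ matrix of rank $r$ and incoherence $\mu$, it is now known to suffice that each entry is seen with probability $p\gtrsim\mu r\log N/\min(m,n)$, where $N:=m+n$ \cite{Hariri,Yan}.

Less is settled when some columns come from an adversary. Chen, Xu, Caramanis and Sanghavi \cite{CXCS} introduced a model in which $\gamma n$ arbitrary columns, with arbitrary observed positions, are mixed with the $n$ authentic ones. Their main theorem gives exact recovery when
\begin{equation}\label{eq:old}
p\gtrsim\frac{\mu r\log^2N}{\min(m,n)}\qquad\text{and}\qquad\gamma\lesssim\frac{p}{(\mu r)^{3/2}\log^3N},
\end{equation}
provided the corruption is independent of the authentic sample. They also give a block-diagonal example on which every algorithm fails if $\gamma\ge2p/(\mu r)$. Where between these bounds is the worst-case limit? And for matrices unlike that example, does the rank limit robustness at all?

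We answer both questions with one formula. Regard the row space as a linear code, and let $d$ be its minimum distance. Under uniform sampling, recovery is possible with $(1-\eps)pd$ corrupted columns and impossible with $(1+\eps)pd$. Incoherence gives only $d\ge n/(\mu r)$, whereas almost every matrix has $d=n-r+1$. Almost every incoherent matrix is therefore $\mu r$ times more robust than the worst one.

The algorithm rests on a simple count. A batch of about $\mu r\log N/p$ authentic columns reveals the column space. If $\gamma\approx p/(\mu r)$, a random batch of this size contains $O(\log N)$ corrupted columns on average, so it is entirely clean with inverse polynomial probability. Two tasks remain. We must recognize the correct subspace among the candidates, all the way up to the threshold. To pass the worst-case bound by more than a constant factor, we must also use batches so small that many rows cannot be completed from them.

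\paragraph{Paper Organization}
Section~\ref{sec:setup} defines the model. Section~\ref{sec:main} states the algorithm and the two theorems, and then discusses earlier work. Section~\ref{sec:impl} gives the faster implementation. The theorems are proved in Sections~\ref{sec:proof} and~\ref{sec:converse}, with technical lemmas in the appendices. Section~\ref{sec:concl} lists what remains open.

\subsection{Motivating Applications}

In collaborative filtering, rows are items, columns are users, and corrupted columns are fake accounts. When the users' preferences are in general position, our threshold has a direct reading: the ratings remain recoverable as long as the fake accounts are fewer than the honest ratings of one item. Ratings are often public, so it matters that the attacker may read them first. The same model describes principal component analysis with both missing coordinates and outlying points.

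\subsection{Main Contributions}

\begin{enumerate}
\item We determine, up to a factor $1\pm\eps$, the number of corrupted columns that each incoherent matrix tolerates. Sampling rates may differ between columns.
\item We give a polynomial-time algorithm for $\gamma\le(1-\eps)p/(\mu r)$ and $p\gtrsim\eps^{-2}\mu r\log N/\min(m,n)$. This improves both conditions in \eqref{eq:old}, and the constant $1$ is optimal.
\item At the sampling rate in \eqref{eq:old}, polynomial time reaches a further factor $\log N/\log(2\mu r)$ beyond $p/(\mu r)$, whenever the threshold of the matrix permits it. Under uniform sampling this covers the full threshold of every matrix with $\mu r=O(\log N/\log\log N)$.
\item We need no independence between the corruption and the authentic sample.
\end{enumerate}

\section{Problem Setup}\label{sec:setup}

The data matrix is $M=L_0+C_0\in\RR^{m\times(n+n_c)}$. An unknown set $I_0$ of $n_c=\gamma n$ columns is \emph{corrupted}, and the others are \emph{authentic}. The matrix $L_0$ vanishes on $I_0$, and $C_0$ vanishes off $I_0$. We see the entries of $M$ in a set $\Omega$, whose part in the authentic columns is $\Ot$.

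Let $L\in\RR^{m\times n}$ consist of the authentic columns, which we index by $[n]$ in the analysis. It has rank $r\ge1$, compact SVD $L=U\Sigma V^\top$, column space $\cU\subseteq\RR^m$ and row space $\cC\subseteq\RR^n$. The rows of $U$ and $V$ are $u_i,v_j\in\RR^r$. We call the elements of $\cC$ \emph{codewords}.

\subsection{Assumptions}

\begin{assumption}[Incoherence]\label{as:inc}
$\|u_i\|^2\le\mu r/m$ and $\|v_j\|^2\le\mu r/n$ for all $i,j$.
\end{assumption}

\begin{assumption}[Sampling]\label{as:samp}
Each $(i,j)\in[m]\times[n]$ belongs to $\Ot$ independently, with probability $p_j\ge p$.
\end{assumption}

These are the assumptions of \cite{CXCS}, without their independence requirement. The adversary chooses the values and observed positions of the corrupted columns knowing $L_0$ and $\Ot$. It does not see the random choices of the algorithm.

\subsection{Distance of the Row Space}

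\begin{defn}
The \emph{distance} and the \emph{sampled distance} of $L$ are
\[
d:=\min_{c\in\cC\setminus\{0\}}|\supp c|,\qquad w:=\min_{c\in\cC\setminus\{0\}}\sum_{j\in\supp c}p_j.
\]
\end{defn}

Thus $w=pd$ under uniform sampling. A unit codeword has $c_j^2\le\mu r/n$ for all $j$, so in general
\begin{equation}\label{eq:w}
\frac{pn}{\mu r}\le pd\le w\le d.
\end{equation}

\section{Main Results: Algorithms, Guarantees and Limits}\label{sec:main}

A column is \emph{consistent} with a subspace $\cW\subseteq\RR^m$ if some vector of $\cW$ matches all its observed entries. We write $M_S$ for the submatrix formed by the columns in $S$.

\begin{algo}[Batch Consensus]\label{alg:main}
The input is the data, an upper bound $b$ on $n_c$, and a rate $q$.
\begin{enumerate}
\item Run $T:=\lceil20(1-q)^{-b}\log N\rceil$ independent trials. Each trial puts every column in a batch $S$ independently with probability $q$, and proposes a candidate subspace. A \emph{basic trial} proposes the column space of a minimum nuclear norm completion of $M_S$. A \emph{fast trial} is Algorithm~\ref{alg:fast} in Section~\ref{sec:impl}.
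\item Among the candidates that are inconsistent with at most $b$ columns, choose one of least dimension, $\cW$.
\item Let $I^*$ be the set of columns inconsistent with $\cW$. Form $L^*$ by completing the other columns inside $\cW$ and setting the columns in $I^*$ to zero. Output $L^*$ and $I^*$.
\end{enumerate}
\end{algo}

As in \cite{CXCS}, the algorithm \emph{succeeds} if $L^*$ has column space $\cU$, $L^*$ equals $L_0$ on the authentic columns, and $I^*\subseteq I_0$. Throughout, convex programs are solved exactly and arithmetic is exact. \emph{Time} counts arithmetic operations and calls to a solver for semidefinite programs of polynomial size.

\subsection{Sufficient Conditions for Recovery}

\begin{thm}\label{thm:main}
There are universal constants $c_1,c_2$ with the following property. Let $0<\eps\le1/2$, let Assumptions~\ref{as:inc} and~\ref{as:samp} hold, and suppose that
\begin{align}
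p&\ge c_1\frac{\mu r\log N}{\eps^2\min(m,n)},\label{eq:p}\\
n_c&\le b\le(1-\eps)w.\label{eq:b}
\end{align}
Put $\kappa:=b\mu r/(pn)$. Algorithm~\ref{alg:main} succeeds with probability at least $1-N^{-5}$ in each of the following cases.
\begin{enumerate}
\item[(a)] It uses basic trials with $q=c_2\mu r\log N/(pn)$. Its time is then $N^{O(1+\kappa)}$. Here the adversary may also reveal any additional true entries of the authentic columns.
\item[(b)] It uses fast trials with $q=c_2\mu r\log(2\mu r)/(pn)$, and in addition
\begin{equation}\label{eq:p2}
p\ge c_1\frac{\mu r\log^2N}{m}.
\end{equation}
Its time is then $(2\mu r)^{O(\kappa)}N^{O(1)}$.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:proof}. The algorithm does not compute $w$, and any $b$ in the interval \eqref{eq:b} will do.

\subsubsection{Consequences}

By \eqref{eq:w}, the choice $b=\lfloor(1-\eps)pn/(\mu r)\rfloor$ satisfies the upper bound in \eqref{eq:b} for every matrix. It gives $\kappa\le1$.

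\begin{cor}[Worst Case]\label{cor:worst}
Under Assumptions~\ref{as:inc} and~\ref{as:samp} and condition \eqref{eq:p}, Algorithm~\ref{alg:main} succeeds in polynomial time, with probability at least $1-N^{-5}$, whenever $\gamma\le(1-\eps)p/(\mu r)$.
\end{cor}

Next suppose that every $r$ authentic columns are linearly independent. A nonzero codeword then has at most $r-1$ zeros. Since \eqref{eq:p} implies $r\le\eps n$, we get $w\ge(1-\eps)pn$.

\begin{cor}[General Position]\label{cor:gen}
Let Assumptions~\ref{as:inc} and~\ref{as:samp} and conditions \eqref{eq:p} and \eqref{eq:p2} hold, and let every $r$ authentic columns be linearly independent. With probability at least $1-N^{-5}$, Algorithm~\ref{alg:main} succeeds
\begin{enumerate}
\item[(i)] in time $(2\mu r)^{O(\mu r)}N^{O(1)}$, if $\gamma\le(1-2\eps)p$;
\item[(ii)] in polynomial time, if $\gamma\le\min\big\{(1-2\eps)p,\ \frac{p}{\mu r}\cdot\frac{\log N}{\log(2\mu r)}\big\}$.
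\end{enumerate}
In each case $b$ is the integer part of $n$ times the stated bound on $\gamma$.
\end{cor}

\subsection{Information-Theoretic Limits for Recovery}

Condition \eqref{eq:b} cannot be relaxed beyond $w$ for any matrix.

\begin{thm}\label{thm:conv}
Let Assumptions~\ref{as:inc} and~\ref{as:samp} hold with $\mu r<m$. Let $0<\eps\le1$ and $n_c\ge(1+\eps)w$.
\begin{enumerate}
\item[(a)] For every $\mu'>\mu$ there is a $\mu'$-incoherent matrix $L'$, with the same row space as $L$, for which the following holds. Given any algorithm, there are a choice of authentic matrix in $\{L,L'\}$, a placement of the columns and an adversary such that the algorithm misses the true column space with probability at least $\frac12-e^{-\eps^2w/3}$.
\item[(b)] Suppose $m=n$, $p_j\equiv p$, and $n/(\mu r)$ is an integer. Then the same conclusion holds for a pair of $\mu$-incoherent matrices with $w=pn/(\mu r)$, using an adversary that is independent of $\Ot$.
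\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:converse}. Part (b) shows that the constant in Corollary~\ref{cor:worst} is optimal even against the weaker adversary of \cite{CXCS}.

\subsection{Sample-Robustness-Rank-Time Tradeoffs}

If $p\min(m,n)/(\mu r\log N)\to\infty$, we may let $\eps\to0$, and the two theorems locate the threshold at $n_c=(1\pm o(1))w$. For fixed $\eps$ and $m=n$, the rate \eqref{eq:p} has the order that is necessary in the worst case even without corruption \cite{CT}.

The rank thus affects the threshold only through the distance $d$. For matrices in general position it disappears from the leading term and appears instead in our running time: each further $pn/(\mu r)$ corrupted columns multiply the time by a fixed power of $2\mu r$. We do not prove that this cost is necessary.

\subsection{Connections to Prior Work and Innovation}

To our knowledge, \eqref{eq:old} has remained the best guarantee of exact recovery with missing entries and arbitrary corrupted columns. Klopp, Lounici and Tsybakov \cite{KLT} bound the estimation error in a noisy version, without exact recovery. With full observation, $\gamma\lesssim1/(\mu r)$ is achieved by Outlier Pursuit \cite{XCS} and by thresholding \cite{CJN}. Without corruption, the single logarithm in \eqref{eq:p} is due to Hariri \cite{Hariri} and Yan et al.\ \cite{Yan}. Theorem~\ref{thm:main}(a) uses Hariri's theorem as a black box. Part (b) does not, and already improves on \eqref{eq:old}.

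Sampling until a clean subset appears is the idea of information set decoding \cite{Prange} and of RANSAC \cite{FB}. Random column selection has been analyzed for fully observed subspace recovery in \cite{HM,RA,AW,ML}, and Hardt and Moitra \cite{HM} also prove a hardness result for that problem. Our observation is that missing entries enlarge the batch by the same factor $1/p$ by which they shrink the threshold.

Our identifiability result, Proposition~\ref{prop:id}, is a robust counterpart of the uniqueness theorem of Yan et al.\ \cite[Theorem B.1]{Yan}, which has no corrupted columns. Their proof also combines deletion of coordinates with the zero-pattern bound of \cite{RBG}. Counting low-rank matrices through sparse bases comes from Golovnev, Regev and Weinstein \cite{GRW}, and Lemma~\ref{lem:row} is a form of Karger's sampling theorem for matroids \cite{Karger}. The new point is uniqueness after \emph{any} $(1-\eps)w$ columns are deleted.

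The convex program in a fast trial is the transpose of the one in \cite{CXCS}. We analyze it with the oracle problem of \cite{XCS,CXCS}, the golfing scheme of Gross \cite{Gross}, and column norm estimates in the manner of \cite{CXCS,Chen}. Our use of it is different: its penalty absorbs undersampled rows, so the row space is found exactly from $O(\mu r\log(2\mu r))$ entries per row on average, independently of $N$. Theorem~\ref{thm:conv}(b) sharpens the block construction of \cite{CXCS}.

\section{Implementation and Running Time}\label{sec:impl}

A basic trial needs every row to be well sampled inside the batch, which costs a factor $\log N$ in $q$. A fast trial extracts only the row space from the batch. It then uses the other columns to repair the remaining rows. Below, $X_i$ is the $i$-th row of $X$, viewed as a column vector.

\begin{algo}[Fast Trial]\label{alg:fast}
Given the batch $S$, do the following.
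\begin{enumerate}
\item For each $j\in S$, draw $h\sim\mathrm{Bin}(m,p/2)$. If column $j$ has more than $h$ observed entries, keep $h$ of them uniformly at random; otherwise keep them all. Let $\Oh$ be the kept set, and let $D_i$ be the diagonal $0/1$ matrix indicating its entries in row $i$.
\item With $\lambda:=12\sqrt{\mu r/(pm)}$, solve
\begin{equation}\label{eq:prog}
\min_X\ \|X\|_*+\lambda\sum_{i=1}^m\|D_i(M_S-X)_i\|.
\end{equation}
Let $\hat v_j$, $j\in S$, be the rows of a matrix whose columns form a basis of the row space of a minimizer.
\item Let $R$ be the set of rows $i$ for which the system $\langle a,\hat v_j\rangle=M_{ij}$, $(i,j)\in\Oh$, has a unique solution $\hat a_i$. For each $j\notin S$, solve $\langle\hat a_i,v\rangle=M_{ij}$ over $i\in R$ with $(i,j)\in\Omega$. If there is a unique solution, call it $\hat v_j$. Otherwise discard column $j$ for this trial.
\item For each $i\in[m]$, consider the equations $\langle a,\hat v_j\rangle=M_{ij}$ with $(i,j)\in\Omega$ and $j$ not discarded. Draw $T$ independent subsystems, each containing every equation independently with probability $q$. Among the solutions of uniquely solvable subsystems, let $a_i$ be one that satisfies the most equations. Propose the column space of the matrix with rows $a_i$.
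\end{enumerate}
A trial in which some step cannot be carried out proposes nothing.
\end{algo}

Write $q=c_2\mu r\Lambda/(pn)$, where $\Lambda$ is $\log N$ or $\log(2\mu r)$. Condition \eqref{eq:p} gives $q\le1/2$, so $(1-q)^{-b}\le e^{2qb}=e^{2c_2\kappa\Lambda}$. Algorithm~\ref{alg:main} solves $T$ convex programs and performs at most $T^2N^{O(1)}$ other operations, since $n_c\le w\le n$. This proves the time bounds in Theorem~\ref{thm:main}. The constants in the exponents are large, and we make no claim of practical efficiency. The method of \cite{CXCS} needs only one program.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We must show that $\cU$ is proposed, and that it is then selected. Section~\ref{sec:id} shows that no competing subspace can be selected. Section~\ref{sec:red} reduces the theorem to a statement about one clean batch, and proves that statement for basic trials. Sections~\ref{sec:sketch}--\ref{sec:dual} prove it for fast trials by constructing a primal solution and a dual certificate.

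\subsection{Notation and Preliminaries}

Put $\ell:=\log N$ and $\Omega_i:=\{j\in[n]:(i,j)\in\Ot\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_0$ counts nonzero entries. We write $X_{RJ}$ for a submatrix, $U_R$ and $V_S$ for restrictions to sets of rows, and $L_S$ for the columns of $L$ in $S$.

We fix a small constant $\eta\le1/20$, then a large $c_2$, and then a large $c_1$. The letter $C$ denotes absolute constants that do not depend on these three. Since $p\le1$, condition \eqref{eq:p} forces $N$ to be large and $\log(2\mu r)\le\ell$.

We use two inequalities for independent random matrices $Z_i$ with $\|Z_i\|\le\rho$ \cite{Tropp}.
\begin{itemize}
\item[(B)] \emph{Bernstein.} If the $Z_i$ are $d_1\times d_2$ and centered, and both $\|\sum\EE Z_iZ_i^\top\|$ and $\|\sum\EE Z_i^\top Z_i\|$ are at most $s^2$, then $\PP[\|\sum Z_i\|\ge t]\le(d_1+d_2)\exp(-t^2/(2s^2+2\rho t/3))$.
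\item[(C)] \emph{Chernoff.} Let the $Z_i$ be positive semidefinite of order $d_1\le N$, and let the eigenvalues of $\sum\EE Z_i$ lie in $[a,a']$. Then $\sum Z_i\succeq\frac a2\Id$ except with probability $d_1e^{-a/(8\rho)}$, and $\|\sum Z_i\|\le2a'+C\rho\ell$ except with probability $N^{-20}$.
\end{itemize}
\emph{With high probability} (w.h.p.) means with probability at least $1-N^{-10}$. Each use of (B) or (C) behind such a claim fails with probability at most $N^{-20}$. There are at most $N^5$ uses, so we leave those union bounds implicit.

\subsection{Identifiability}\label{sec:id}

\begin{prop}\label{prop:id}
Under \eqref{eq:p}, with probability at least $1-2N^{-10}$, every subspace $\cW\ne\cU$ of dimension at most $r$ is inconsistent with more than $(1-\eps)w$ authentic columns.
\end{prop}

Call a finite family of vectors \emph{$\tau$-strong} if deleting any $t$ of them lowers its rank by at most $t/\tau$. By Edmonds' base packing theorem \cite{Edmonds}, such a family contains $\lfloor\tau\rfloor$ disjoint bases of its span. Set
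\[
\sigma:=\frac{\min(m,n)}{\mu r},\qquad\tau:=\lfloor\eps\sigma/4\rfloor.
\]
Condition \eqref{eq:p} gives $\eps^2p\sigma\ge c_1\ell$ and $\eps p\tau\ge c_1\ell/5$.

The families $(u_i)$ and $(v_j)$ are $\sigma$-strong. Indeed, suppose that deleting a set $A$ lowers the rank of $(u_i)$ by $s$. Let $P$ be the projection onto the orthogonal complement of the remaining vectors. Then $s=\operatorname{tr}P=\sum_{i\in A}\|Pu_i\|^2\le|A|/\sigma$. The argument for $(v_j)$ is the same.

We need two lemmas, proved in Appendix~\ref{app:id}. The first concerns changes to a single row.

\begin{lem}\label{lem:row}
W.h.p., $|\supp c\cap\Omega_i|\ge(1-\eps/2)w$ for all $i\in[m]$ and all nonzero codewords $c$.
\end{lem}

The second concerns changes to the whole matrix. For $R\subseteq[m]$, $J\subseteq[n]$ and $X\in\RR^{R\times J}$, call $(R,J,X)$ \emph{admissible} if $\rank X\le\rank L_{RJ}$ and, in each of $X$ and $L_{RJ}$, both the rows and the columns are $\tau$-strong.

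\begin{lem}\label{lem:global}
W.h.p., every admissible triple in which $X$ agrees with $L$ on $\Ot\cap(R\times J)$ satisfies
\[
\|X-L_{RJ}\|_0\le\frac{\eps\tau}{8}\,(N-|R|-|J|).
\]
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Assume the conclusions of both lemmas. Let $\dim\cW\le r$, and suppose the set $B$ of authentic columns inconsistent with $\cW$ has $|B|\le(1-\eps)w$. Put $J_0:=[n]\setminus B$. There is a matrix $X\in\RR^{[m]\times J_0}$, with columns in $\cW$, that agrees with $L$ on $\Ot$. We show that $\cW=\cU$.

\emph{Step 1: an admissible submatrix.} Since $|B|<d$, the family $(v_j)_{j\in J_0}$ has rank $r$. If deleting $t$ of its members lowers the rank by $s\ge1$, then $|B|+t\ge\max(d,s\sigma)$. As $|B|\le(1-\eps)d$, this gives $t\ge\eps s\sigma$. So this family is $4\tau$-strong, and so is $(u_i)$.

Choose $R\subseteq[m]$ and $J\subseteq J_0$ to minimize
\[
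a+\tau(\rank L_{RJ}+\rank X_{RJ}),\qquad\text{where } a:=(m-|R|)+(|J_0|-|J|).
\]
By minimality, the rows and the columns of both submatrices are $\tau$-strong. Write $\rank L_{RJ}=r-s$ and $\rank X_{RJ}=r-s'$. Comparison with the pair $([m],J_0)$ gives $a\le\tau(s+s')$. Sylvester's rank inequality for $U_R\Sigma V_J^\top$ gives $s\le a/(4\tau)$. Hence
\begin{equation}\label{eq:gap}
s'-s\ge\frac{a}{2\tau}.
\end{equation}
In particular, $(R,J,X_{RJ})$ is admissible. For $\Delta:=X_{RJ}-L_{RJ}$, Lemma~\ref{lem:global} yields
\begin{equation}\label{eq:sparse}
\|\Delta\|_0\le\frac{\eps\tau}{8}(a+|B|).
\end{equation}

\emph{Step 2: nothing was deleted.} Take $\tau$ disjoint row bases and $\tau$ disjoint column bases of $L_{RJ}$. They intersect in $\tau^2$ disjoint invertible blocks of order $r-s$. On each block $\Delta$ has rank at least $s'-s$, so \eqref{eq:gap} gives $\|\Delta\|_0\ge\tau a/2$. With \eqref{eq:sparse}, this implies $(1-\eps/4)a\le\eps|B|/4$, and hence $a\le\eps w/4$. Therefore
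\begin{equation}\label{eq:sparse2}
a+|B|\le(1-3\eps/4)w,\qquad\|\Delta\|_0\le\eps\tau w/8.
\end{equation}
Suppose $a>0$. Then $s'>s$, so each of the $\tau$ row bases supports a vector $y$ with $y^\top X_{RJ}=0$ and $y^\top L_{RJ}\ne0$. The vector $y^\top\Delta$ is the restriction to $J$ of a nonzero codeword. It thus has at least $d-a-|B|\ge3\eps w/4$ nonzero entries. Summing over the bases gives $\|\Delta\|_0\ge3\eps\tau w/4$, contrary to \eqref{eq:sparse2}. So $a=0$, which means $R=[m]$ and $J=J_0$.

\emph{Step 3: the rows agree.} By \eqref{eq:sparse2}, one of the row bases, $I$, carries at most $\eps w/8$ nonzero entries of $\Delta$. Remove the columns of those entries from $J_0$ to get $J_1$. Then $n-|J_1|<(1-\eps/2)w<d$, so $X_{IJ_1}=L_{IJ_1}$ has rank $r$. Since $\rank X\le r$, every row of $X_{[m]J_1}$ is a combination of these rows.

Hence row $i$ of $\Delta$ agrees on $J_1$ with a codeword, and that codeword vanishes on $\Omega_i\cap J_1$. By Lemma~\ref{lem:row} it is zero. Thus $X$ and $L$ agree on the columns in $J_1$. These columns span $\cU$, so $\cW=\cU$.
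\end{proof}

\subsection{Reduction to a Clean Batch}\label{sec:red}

From now on, $S\subseteq[n]$ denotes the authentic part of a batch. Call $S$ \emph{regular} if $qn/2\le|S|\le2qn$ and $V_S^\top V_S\succeq\frac q2\Id$. Since $qn/(\mu r)\ge c_2\log(2\mu r)$, inequality (C) and the scalar Chernoff bound show that $S$ is regular with probability at least $0.9$. In that case $L_S$ has column space $\cU$. Its row space has the orthonormal basis $\bar V:=V_S(V_S^\top V_S)^{-1/2}$, whose rows obey
\begin{equation}\label{eq:nu}
\|\bar v_j\|^2\le\nu:=\frac{2\mu r}{qn}=\frac{2p}{c_2\Lambda}.
\end{equation}

Call a trial \emph{sound} if $S$ is regular and the following holds for the batch $S$ alone.
\begin{itemize}
\item For a basic trial, $L_S$ is the unique minimum nuclear norm completion of its entries in $\Ot$.
\item For a fast trial, whatever minimizer and basis are chosen, Steps 1--3 give $\hat v_j=\Psi v_j$ for all $j\in[n]$, with an invertible matrix $\Psi$.
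\end{itemize}
Soundness depends only on $\Ot$ and on the random choices made for authentic columns. The adversary has no influence on it.

\begin{prop}\label{prop:sound}
For each fixed regular $S$, the trial is sound with probability at least $1-N^{-9}$ over $\Ot$ and the remaining random choices.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Proposition~\ref{prop:sound}]
By Markov's inequality, $\PP[\text{sound}\mid\Ot]\ge0.8$ outside an event of probability $10N^{-9}$. By (C), w.h.p.
\begin{equation}\label{eq:gram}
\sum_{j\in\Omega_i}v_jv_j^\top\succeq\frac p2\Id\quad(i\in[m]),\qquad\sum_{i:(i,j)\in\Ot}u_iu_i^\top\succeq\frac p2\Id\quad(j\in[n]).
\end{equation}
Fix $\Ot$ with these properties and those of Lemma~\ref{lem:row} and Proposition~\ref{prop:id}. Then fix any choice of the adversary. A batch avoids $I_0$ with probability at least $(1-q)^b$, independently of soundness. A sound basic trial that avoids $I_0$ proposes $\cU$.

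Consider a sound fast trial that avoids $I_0$. In row $i$, the vector $a_i^\circ:=\Psi^{-\top}\Sigma u_i$ satisfies all the authentic equations of Step 4. Any other vector violates at least $(1-\eps/2)w>b$ of them by Lemma~\ref{lem:row}, and it satisfies at most $b$ corrupted equations. So $a_i^\circ$ is chosen if it is found.

By \eqref{eq:gram} and (C), the authentic part of a subsystem has rank $r$ with probability at least $1-re^{-c_2\Lambda/16}\ge1/2$. Each subsystem therefore yields $a_i^\circ$ with probability at least $\frac12(1-q)^b$. By the choice of $T$, all rows are correct with probability at least $1-N^{-9}$, and the trial then proposes $\cU$.

In both cases, each trial proposes $\cU$ with probability at least $\frac12(1-q)^b$. So some trial does, except with probability $N^{-10}$. The subspace $\cU$ is inconsistent with at most $n_c\le b$ columns. The selected subspace thus has dimension at most $r$, and it equals $\cU$ by Proposition~\ref{prop:id}. By \eqref{eq:gram}, each authentic column has a unique completion in $\cU$, so the algorithm succeeds. The failure probabilities sum to less than $N^{-5}$.

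Additional true entries preserve both uniqueness of a completion and inconsistency with a subspace. This gives the last assertion of part (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sound} for basic trials]
We use \cite[Theorem 1.1]{Hariri}: for an absolute constant $C$, a fixed $\mu$-incoherent $n_1\times n_2$ matrix of rank $r$, whose entries are sampled independently at a common rate of at least $C\mu r\log(n_1+n_2)/\min(n_1,n_2)$, is the unique minimum nuclear norm completion with probability at least $1-(n_1+n_2)^{-3}$.

By \eqref{eq:nu}, $L_S$ is $4\mu$-incoherent, and $k:=|S|\ge c_2\mu r\ell/(2p)$. Put $t:=\lceil4\ell/\log(m+k)\rceil$. The sample can be coupled to contain $t$ independent samples of rate $p/t$. Since $t\log(m+k)\le5\ell$, the theorem applies to each of them. It is enough that one succeeds, and all fail with probability at most $(m+k)^{-3t}\le N^{-12}$.
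\end{proof}

\subsection{Fast Trials: Sketches and Bad Rows}\label{sec:sketch}

It remains to prove Proposition~\ref{prop:sound} for fast trials. Fix a regular $S$, and put $k:=|S|$ and $\alpha:=\mu r/m$.

The observed set of column $j$ can be generated as the first $h_j\sim\mathrm{Bin}(m,p_j)$ elements of a random ordering of $[m]$. The kept set can be generated as the first $\min(h,h_j)$ elements. W.h.p.\ $h\le3pm/4\le h_j$ in every column. At a cost of $N^{-10}$ in probability, we may therefore assume that $\Oh$ contains each entry independently with probability $p/2$.

Write $\Oh=\Omega'\cup\Omega''$ for two independent samples of a common rate $\theta\in[p/4,p/2]$. Let $D_i'$ and $D_i''$ be their row masks. With $g:=\theta/\nu$, we have from \eqref{eq:nu} and \eqref{eq:p2}
\begin{equation}\label{eq:par}
\frac{c_2}{8}\log(2\mu r)\le g\le\frac{c_2}{4}\ell,\qquad\frac\theta\alpha\ge\frac{c_1}{4}\ell^2,\qquad36\frac\alpha\theta\le\lambda^2\le72\frac\alpha\theta.
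\end{equation}
Put $\delta:=4re^{-\eta^2g/40}$. By taking $c_2$ large, we make $1/g$, $\delta$ and $\mu r\sqrt{\delta gr}$ smaller than any prescribed multiple of $\eta^2$.

Let $\Pi:=\Id-\bar V\bar V^\top$. For $Z\in\RR^{r\times k}$ define
\[
\dn Z:=\max\Big\{\|Z\|,\ \nu^{-1/2}\max_j\|Ze_j\|\Big\}.
\]
Then $\dn{\bar V^\top}=1$ and $\dn{Z\Pi}\le2\dn Z$. Also $\dn{AZ}\le\|A\|\dn Z$ for $A\in\RR^{r\times r}$.

Fix $Z$ with $\dn Z=1$, and let $D$ be a random diagonal mask of rate $\theta$. Put $\Phi:=[\bar V,\ Z^\top]$, and let $\cE_Z$ be the event $\|\Phi^\top(D/\theta-\Id)\Phi\|\le\eta$. On $\cE_Z$, the \emph{sketch} of $Z$ is
\[
\hat Z:=\frac1\theta(Z-\Theta\bar V^\top)D,\qquad\text{where }\Theta:=Z(D/\theta-\Id)\bar V\,(\bar V^\top D\bar V/\theta)^{-1}.
\]
Off $\cE_Z$, set $\hat Z:=0$. For other values of $\dn Z$, define the sketch by scaling. The next two lemmas are proved in Appendix~\ref{app:cert}.

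\begin{lem}\label{lem:sketch}
Let $\dn Z=1$.
\begin{enumerate}
\item[(a)] $\PP[\cE_Z^c]\le\delta$, and $\PP[\cE_Z^c\mid D_{jj}=1]\le\delta$ for every $j$.
\item[(b)] $\|\hat Z\|\le2/\sqrt\theta$ always, and $\hat Z\bar V=Z\bar V$ on $\cE_Z$.
\item[(c)] Let $X$ be a fixed matrix with $\|X\|\le1$, whose rows $x_i\in\RR^r$ satisfy $\|x_i\|^2\le\eta^2\theta/\ell$. Let $\hat Z^{(i)}$ be independent copies of $\hat Z$, either all unconditioned or all conditioned on $\cE_Z$. Then the matrix $Y$ with rows $x_i^\top\hat Z^{(i)}$ satisfies, w.h.p.,
\[
\|Y-XZ\|\le C\eta,\qquad\dn{X^\top(Y-XZ)}\le C\eta.
\]
\end{enumerate}
\end{lem}

Call row $i$ \emph{good} if $\cE_{\bar V^\top}$ holds for the mask $D_i'$, and \emph{bad} otherwise. Let $G$ and $F$ be the sets of good and bad rows. For $i\in G$, the matrix $D_i\bar V$ is injective.

\begin{lem}\label{lem:bad}
W.h.p., $U_G^\top U_G\succeq\frac34\Id$, and for every $j\in S$,
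\[
\sum_{i\in F:\,(i,j)\in\Oh}\big(1+\|D_i\bar V\|/\sqrt\nu\big)\le\eta^2\theta/\alpha.
\]
\end{lem}

We now condition on $F$ and on the masks of the bad rows, and assume the conclusions of Lemma~\ref{lem:bad}, which depend only on these. The masks of the good rows remain independent. Each $D_i'$ is conditioned on $\cE_{\bar V^\top}$, and each $D_i''$ is unconditioned.

\subsection{Primal Construction}

Consider the \emph{oracle problem}: minimize \eqref{eq:prog} over the matrices $A\bar V^\top$ that equal $L_S$ on the good rows. This problem depends only on the data on which we conditioned. Fix a minimizer $\bar X=A\bar V^\top$. The matrix $A$ has rank $r$ because $U_G$ does. So $\|A\|_*$ is differentiable there, with gradient $\bar U:=A(A^\top A)^{-1/2}$.

Optimality in the bad rows gives a matrix $H$, supported on $\Oh$ and zero on the good rows, such that for $i\in F$,
\begin{equation}\label{eq:kkt}
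\|H_i\|\le\lambda,\qquad\bar V^\top H_i=\bar U_i,\qquad\langle H_i,(L_S-\bar X)_i\rangle=\lambda\|D_i(L_S-\bar X)_i\|.
\end{equation}
For any $z$ we have $\|Hz\|^2\le\lambda^2\sum_{i\in F}\|D_iz\|^2$. Moreover, $\bar U^\top H=\bar V^\top H^\top H$, and its $j$-th column has norm at most $\lambda^2\sum_{i\in F:(i,j)\in\Oh}\|D_i\bar V\|$. Lemma~\ref{lem:bad} and \eqref{eq:par} therefore give
\begin{equation}\label{eq:H}
\|H\|^2\le72\eta^2,\qquad\dn{\bar U^\top H}\le72\eta^2.
\end{equation}
In particular $\|\bar U_F\|^2=\|H\bar V\|^2\le1/2$.

On the good rows, $\bar U_G=U_G\Xi$ for some $r\times r$ matrix $\Xi$. Since $\|\bar U_G\|\le1$ and $U_G^\top U_G\succeq\frac34\Id$, we have $\|\Xi\|^2\le4/3$. Hence
\begin{equation}\label{eq:Ubar}
\tfrac12\Id\preceq\bar U_G^\top\bar U_G\preceq\Id,\qquad\|\bar U_i\|^2\le2\alpha\quad(i\in G).
\end{equation}

\subsection{Success Condition}

\begin{lem}\label{lem:success}
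Suppose that a matrix $Y$ supported on $\Oh$ satisfies
\begin{enumerate}
\item[(a)] $Y_i=H_i$ for $i\in F$, and $\|Y_i\|<\lambda$ for $i\in G$;
\item[(b)] $Y\bar V=\bar U$, $\ \bar U^\top Y\Pi=0$, and $\|Y\Pi\|<1$.
\end{enumerate}
Then every minimizer of \eqref{eq:prog} has the same row space as $L_S$.
\end{lem}

\begin{proof}
By (b), $\|Yz\|^2=\|\bar V^\top z\|^2+\|Y\Pi z\|^2\le\|z\|^2$, with equality only if $\Pi z=0$. For every $X$ we thus have
\[
\|X\|_*\ge\langle Y,X\rangle,\qquad\lambda\sum_i\|D_i(L_S-X)_i\|\ge\langle Y,L_S-X\rangle.
\]
The right-hand sides sum to the constant $\langle Y,L_S\rangle$. By (b) and \eqref{eq:kkt}, both inequalities are tight at $\bar X$. So they are tight at every minimizer $X$.

Tightness of the first forces $\|Yz\|=1$ for each right singular vector $z$ of $X$ with positive singular value. Hence $X\Pi=0$. Tightness of the second forces $D_i(L_S-X)_i=0$ for $i\in G$. Since $D_i\bar V$ is injective, $X$ equals $L_S$ on the good rows, and these rows have rank $r$.
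\end{proof}

\subsection{Dual Construction and Verification}\label{sec:dual}

The last lemma removes the error of a first approximation to $Y$. It is proved in Appendix~\ref{app:cert}.

\begin{lem}\label{lem:golf}
Assume \eqref{eq:Ubar}, and fix $Z\in\RR^{r\times k}$ with $Z\bar V=0$. W.h.p.\ there is a matrix $E$, supported on $\Omega''$ and on the good rows, such that
\[
E\bar V=0,\qquad\bar U^\top E=Z,\qquad\|E\|\le C\dn Z,\qquad\max_i\|E_i\|\le C\dn Z\sqrt{\alpha/\theta}.
\]
\end{lem}

For $i\in G$, let row $i$ of $Y^0$ be $\bar U_i^\top$ times the sketch of $\bar V^\top$ formed with $D_i'$. Let $Y^0$ vanish on the bad rows. Lemma~\ref{lem:sketch}(b), with \eqref{eq:par}, \eqref{eq:kkt} and \eqref{eq:Ubar}, gives
\[
(H+Y^0)\bar V=\bar U,\qquad\|Y^0_i\|\le\sqrt{8\alpha/\theta}\le\lambda/2.
\]
Apply Lemma~\ref{lem:sketch}(c) with $X=\bar U_G$. Since $\bar V^\top\Pi=0$, w.h.p.\ $\|Y^0\Pi\|\le C\eta$ and $\dn{\bar U^\top Y^0\Pi}\le C\eta$.

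Put $Z:=-\bar U^\top(H+Y^0)\Pi$. Then $Z\bar V=0$, and $\dn Z\le C\eta$ by \eqref{eq:H}. Also $Z$ is independent of the masks $D_i''$ of the good rows. Take $E$ from Lemma~\ref{lem:golf} and set
\[
Y:=H+Y^0+E.
\]
We have $Y\bar V=\bar U$, $\bar U^\top Y\Pi=0$ and $\|Y\Pi\|\le C\eta$. The bad rows of $Y$ are those of $H$, and the good rows have norm at most $(1/2+C\eta)\lambda$. For small $\eta$, Lemma~\ref{lem:success} applies.

Step 2 of the trial therefore gives $\hat v_j=\Psi v_j$ for $j\in S$, with $\Psi$ invertible. In Step 3 we then have $R\supseteq G$, and $\hat a_i=\Psi^{-\top}\Sigma u_i$ for $i\in R$. The set $G$ is independent of the samples in the columns outside $S$, and $U_G^\top U_G\succeq\frac34\Id$. By (C), w.h.p.\ the vectors $\{u_i:i\in G,\ (i,j)\in\Ot\}$ span $\RR^r$ for every $j\in[n]\setminus S$. So Step 3 gives $\hat v_j=\Psi v_j$ for these columns too, and the trial is sound. This proves Proposition~\ref{prop:sound}, and with it Theorem~\ref{thm:main}.\qed

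\section{Proof of Theorem~\ref{thm:conv}}\label{sec:converse}

We construct $L'$ with a different column space from $L$. We then couple the two experiments so that, with probability at least $1-2e^{-\eps^2w/3}$, they produce the same multiset of partially observed columns. If the columns are placed in uniformly random order, the two inputs can be made identical on this event. The two failure probabilities of any algorithm therefore sum to at least $1-2e^{-\eps^2w/3}$. Averaging gives one matrix and one fixed placement as claimed.

\subsection{Part (a): An Arbitrary Matrix}

Let the codeword $c=Vx$ attain $w$, and put
\[
L':=L+te_1c^\top=(U\Sigma+te_1x^\top)V^\top.
\]
For small $t\ne0$, this matrix has row space $\cC$ and is $\mu'$-incoherent. Its column space is not $\cU$, because $\|u_1\|<1$ implies $e_1\notin\cU$.

Use the same $\Ot$ in both experiments. The observed columns differ only on $A:=\supp c\cap\Omega_1$. We have $\EE|A|=w$, so by the Chernoff bound $|A|\le n_c$ except with probability $e^{-\eps^2w/3}$. For each $j\in A$, the adversary submits column $j$ of the other matrix, with the same observed positions. It fills its remaining slots with copies of a fixed column. The two multisets then coincide.

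\subsection{Part (b): An Independent Adversary}

Let $s:=n/(\mu r)\ge2$. Let $L$ have $r$ all-ones diagonal blocks of size $s\times s$ and zeros elsewhere. Obtain $L'$ by negating the first row. Both matrices are $\mu$-incoherent and have $w=ps$, and their column spaces differ.

The adversary draws $a'\sim\mathrm{Bin}(s,p)$ and submits $n_c$ copies of the first column of the other matrix. It reveals the first entry in $\min(a',n_c)$ of them, and every other entry independently with probability $p$.

Consider these columns together with the $s$ authentic columns of the first block. Outside the first row their observations are i.i.d., with the same law in both experiments, and independent of the first row. The first row shows $a\sim\mathrm{Bin}(s,p)$ entries of the true sign and $\min(a',n_c)$ of the opposite sign. The remaining authentic columns are the same in $L$ and $L'$. Exchanging the i.i.d.\ variables $a$ and $a'$ therefore couples the experiments so that the multisets coincide whenever $\max(a,a')\le n_c$. This has probability at least $1-2e^{-\eps^2w/3}$.\qed

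\section{Conclusion}\label{sec:concl}

The number of adversarial columns that an incoherent matrix tolerates is, to first order, the sampled distance of its row space. Its worst-case value $pn/(\mu r)$ is attainable in polynomial time, and its generic value $pn$ is attainable in polynomial time when $\mu r$ is small.

We do not know whether the full threshold can be reached in polynomial time at every rank. It is also left open whether fast trials need the second logarithm in \eqref{eq:p2}. Finally, our consistency tests are exact, and noisy data would require a quantitative version of Proposition~\ref{prop:id}.

\appendix

\section{Proof of Lemmas in Section~\ref{sec:id}}\label{app:id}

\subsection{Proof of Lemma~\ref{lem:row}}

It suffices to treat codewords whose support is minimal under inclusion. For such a codeword $Vx$, the vectors $v_j$ outside the support span the hyperplane $x^\perp$. Otherwise a two-dimensional space of codewords would vanish there, and one of them would have smaller support. The hyperplane determines the support.

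Fix $\lfloor\sigma\rfloor\ge\sigma/2$ disjoint bases among the $v_j$. A minimal support has size $h\ge\sigma$, and it meets one of these bases in $s\le2h/\sigma$ positions. Deleting those $s$ vectors and adding $s-1$ vectors from outside the support gives a basis of $x^\perp$. So there are at most $N\cdot N^{2h/\sigma}\cdot N^{2h/\sigma}\le N^{6h/\sigma}$ minimal supports of size $h$.

For a fixed one, the size of its intersection with $\Omega_i$ has mean at least $\max(w,ph)$. By the Chernoff bound, it falls below $(1-\eps/2)w$ with probability at most $e^{-\eps^2ph/8}\le N^{-c_1h/(8\sigma)}$. A union bound over $i$, $h$ and the supports gives failure probability at most $N^{8-c_1/8}$.\qed

\subsection{Proof of Lemma~\ref{lem:global}}

We use the bound of R\'onyai, Babai and Ganapathy \cite{RBG}: a list of polynomials in $k$ variables, with degrees summing to at most $e$, has at most $\binom{e+k}{k}\le(e+1)^k$ zero patterns. A zero pattern records which of the polynomials vanish at a point.

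Fix $R,J$ such that the rows and the columns of $L_{RJ}$ are $\tau$-strong. Fix $\tau$ disjoint row bases and $\tau$ disjoint column bases of $L_{RJ}$. For $h\ge1$, we count the possible supports of $\Delta:=X-L_{RJ}$, where $(R,J,X)$ is admissible and $\|\Delta\|_0=h$. Put $z:=\lfloor h/\tau\rfloor$.

One of the fixed row bases, $I$, carries at most $z$ nonzero entries of $\Delta$. Remove from it the at most $z$ rows containing them. The remaining rows are linearly independent rows of $X$. Since $X$ has $\tau$ disjoint row bases, one of those also carries at most $z$ nonzero entries of $\Delta$. Use its rows to extend the remaining rows to a row basis $I'$ of $X$. As $\rank X\le|I|$, at most $z$ rows are added. The basis $I'$ carries at most $z$ nonzero entries of $\Delta$.

In the same way, modify one of the fixed column bases $K$ into a column basis $K'$ of $X$. Then $X_{I'K'}$ is invertible and
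\begin{equation}\label{eq:cross}
X=X_{RK'}\,X_{I'K'}^{-1}\,X_{I'J},
\end{equation}
where the right-hand side is zero if the bases are empty. If $z=0$, then $I'=I$ and $K'=K$, and \eqref{eq:cross} gives $X=L_{RJ}$. This contradicts $h\ge1$, so $h\ge\tau$.

Let the \emph{template} of $X$ consist of $I'$, $K'$, and the at most $2z$ positions in those rows and columns where $\Delta\ne0$. There are at most $N^2$ choices for $(I,K)$, at most $N^{4z}$ for the removed and added indices, and at most $N^{4z}$ for the positions. So there are at most $N^{10z}$ templates.

Fix a template, and regard the values of $\Delta$ at its positions as variables. By \eqref{eq:cross}, each $\det(X_{I'K'})\Delta_{ij}$ is a polynomial of degree at most $r+1$ in these variables. The zero-pattern bound leaves at most $(mn(r+1)+1)^{2z}\le N^{6z}$ supports for $\Delta$. In total there are at most $N^{16h/\tau}\le e^{ph/4}$ supports. Each is disjoint from $\Ot$ with probability at most $e^{-ph}$.

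Since $\eps\tau/8\ge8\ell/p$, a triple that violates the lemma has $h\ge1$ and $N-|R|-|J|\le ph/(8\ell)$. For a given $h$, there are at most $(N+1)^{ph/(8\ell)}\le e^{ph/4}$ such pairs $(R,J)$. The failure probability is therefore at most
\[
\sum_{h=\tau}^{mn}e^{-ph/2}\le N^2e^{-p\tau/2}\le N^{-10}.
\]
This proves the lemma.\qed

\section{Proof of Lemmas in Sections~\ref{sec:sketch} and~\ref{sec:dual}}\label{app:cert}

\subsection{Proof of Lemma~\ref{lem:sketch}}

(a) We have $\|\Phi\|^2\le2$, and the rows of $\Phi$ have squared norm at most $2\nu$. So $\Phi^\top(D/\theta-\Id)\Phi$ is a sum of independent centered $2r\times2r$ matrices of norm at most $2/g$, with variance parameter at most $4/g$. Omit the $j$-th summand, whose norm is at most $2/g\le\eta/2$, and apply (B) with $t=\eta/2$. This gives both bounds.

(b) On $\cE_Z$ we have $\|\bar V^\top D\bar V/\theta-\Id\|\le\eta$ and $\|Z(D/\theta-\Id)\bar V\|\le\eta$. So $\Theta$ is well defined and $\|\Theta\|\le2\eta$. Also $\|\Phi^\top D\|^2\le(2+\eta)\theta$. Hence $\|\hat Z\|\le(1+2\eta)\sqrt{(2+\eta)/\theta}\le2/\sqrt\theta$. The identity $\hat Z\bar V=Z\bar V$ follows by substitution.

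(c) We first show that, for all $j$ and all unit vectors $z$,
\begin{equation}\label{eq:mom}
\|\hat Ze_j\|\le\frac{2\sqrt\nu}{\theta},\quad\EE\|\hat Ze_j\|^2\le\frac{C\nu}{\theta},\quad\|\EE(\hat Z-Z)e_j\|\le C\eta\sqrt\nu,\quad\EE\|(\hat Z-Z)z\|^2\le C\eta^2.
\end{equation}
Consider the unconditioned law. The first two bounds follow from $\|\hat Ze_j\|\le2D_{jj}\sqrt\nu/\theta$. For the third, note that
\[
\EE\hat Ze_j=\EE\big[1_{\cE_Z}(Ze_j-\Theta\bar v_j)\mid D_{jj}=1\big],
\]
which by (a) is within $(\delta+2\eta)\sqrt\nu$ of $Ze_j$. For the fourth, on $\cE_Z$ we have
\[
(\hat Z-Z)z=Z(D/\theta-\Id)z-\Theta\bar V^\top Dz/\theta.
\]
By independence of the diagonal entries of $D$, we have $\EE\|Z(D/\theta-\Id)z\|^2\le1/g$ and $\EE\|\bar V^\top Dz/\theta\|^2\le1+1/g$. Off $\cE_Z$, the norm of $(\hat Z-Z)z$ is at most $1$. So the expectation is at most $2/g+16\eta^2+\delta\le C\eta^2$.

Conditioning on $\cE_Z$ multiplies $\EE\hat Z$ by $1/\PP[\cE_Z]\in[1,1+2\delta]$, and at most doubles the expectation of a nonnegative variable. So \eqref{eq:mom} holds for the conditioned law too.

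The rows of $Y-XZ$ are independent, with squared norm at most $9\|x_i\|^2/\theta\le9\eta^2/\ell$. Since the sketches are identically distributed,
\[
\EE\|(Y-XZ)z\|^2=\EE\|X(\hat Z-Z)z\|^2\le C\eta^2.
\]
Applying (C) to the outer products of these rows gives $\|Y-XZ\|\le C\eta$. Hence also $\|X^\top(Y-XZ)\|\le C\eta$.

Column $j$ of $X^\top(Y-XZ)$ is $\sum_ix_ix_i^\top(\hat Z^{(i)}-Z)e_j$. By \eqref{eq:mom}, its mean has norm at most $C\eta\sqrt\nu$. Its centered summands have norm at most $C\eta^2\sqrt\nu/\ell$, and their total variance is at most
\[
\max_i\|x_i\|^2\;\EE\|X\hat Ze_j\|^2\le C\eta^2\nu/\ell.
\]
By (B), w.h.p.\ every column has norm at most $C\eta\sqrt\nu$.\qed

\subsection{Proof of Lemma~\ref{lem:bad}}

Rows are bad independently, each with probability at most $\delta$. So (C) gives $\|U_F\|^2\le2\delta+C\alpha\ell\le1/4$, which is the first claim.

Put $\omega_i:=1+\|D_i\bar V\|/\sqrt\nu$. By (C), w.h.p.\ every $\omega_i$ is at most $\bar\omega:=C\sqrt{g+\ell}$. Fix $j$. It then suffices to bound the sum of the independent variables
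\[
\xi_i:=1\{i\in F,\ (i,j)\in\Oh\}\min(\omega_i,\bar\omega).
\]
Lemma~\ref{lem:sketch}(a) gives $\PP[i\in F,\ (i,j)\in\Oh]\le2\theta\delta$. Given $(i,j)\in\Oh$, the expected squared Frobenius norm of $D_i\bar V$ is at most $\nu+2\theta r$. Hence $\EE[\omega_i^2\,1\{(i,j)\in\Oh\}]\le C\theta gr$. By Cauchy--Schwarz, $\EE\xi_i\le C\theta\sqrt{\delta gr}$. Using (C) and $m=\mu r/\alpha$, we get w.h.p.
\[
\sum_i\xi_i\le C\frac\theta\alpha\,\mu r\sqrt{\delta gr}+C\ell\sqrt{g+\ell}.
\]
The first term is at most $\eta^2\theta/(2\alpha)$ by the choice of $c_2$. So is the second, by \eqref{eq:par} and the choice of $c_1$.\qed

\subsection{Proof of Lemma~\ref{lem:golf}}

\emph{Groups of rows.} Let $t_0:=\lceil3\ell\rceil$ and $f_t:=\frac12(2^{-t}+1/t_0)$ for $1\le t\le t_0$, so that $\sum_tf_t\le1$. Assign each good row independently to group $t$ with probability $f_t$, and to no group with the remaining probability. Since $f_t/\alpha\ge c_1\ell/8$, inequalities (C) and \eqref{eq:Ubar} show that some assignment $G_1,\dots,G_{t_0}$ satisfies
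\[
\tfrac14f_t\,\Id\preceq\Gamma_t:=\bar U_{G_t}^\top\bar U_{G_t}\preceq3f_t\,\Id\qquad\text{for all }t.
\]
Fix it. The matrix $X^{(t)}:=\bar U_{G_t}\Gamma_t^{-1/2}$ has orthonormal columns. By \eqref{eq:par}, its rows have squared norm at most $8\alpha/f_t\le\eta^2\theta/\ell$.

\emph{Approximate solution.} Set $Z^{(0)}:=Z$. At step $t$, sketch $\Gamma_t^{-1/2}Z^{(t-1)}$ with each of the fresh masks $D_i''$, $i\in G_t$. Let $E^{(t)}$ be the matrix that Lemma~\ref{lem:sketch}(c) forms from these sketches and $X^{(t)}$, padded with zero rows. Put $Z^{(t)}:=Z^{(t-1)}-\bar U^\top E^{(t)}$. By induction and Lemma~\ref{lem:sketch}(b), $E^{(t)}\bar V=0$ and $Z^{(t)}\bar V=0$. Ignoring the zero rows, we have
\[
Z^{(t)}=-\Gamma_t^{1/2}X^{(t)\top}\big(E^{(t)}-X^{(t)}\Gamma_t^{-1/2}Z^{(t-1)}\big).
\]
Since $\|\Gamma_t^{1/2}\|\|\Gamma_t^{-1/2}\|\le\sqrt{12}$, Lemma~\ref{lem:sketch}(c) gives w.h.p.\ $\dn{Z^{(t)}}\le C\eta\dn{Z^{(t-1)}}\le\frac14\dn{Z^{(t-1)}}$. Parts (c) and (b) of that lemma also give
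\[
\|E^{(t)}\|\le Cf_t^{-1/2}4^{-t}\dn Z,\qquad\max_i\|E^{(t)}_i\|\le Cf_t^{-1}4^{-t}\dn Z\sqrt{\alpha/\theta}.
\]
As $f_t\ge2^{-t-1}$, both bounds are summable. So $\sum_tE^{(t)}$ has all the required properties, except that it leaves the residual $Z^{(t_0)}$, where $\dn{Z^{(t_0)}}\le N^{-4}\dn Z$.

\emph{Exact solution.} Let $\mathcal Z:=\{Z'\in\RR^{r\times k}:Z'\bar V=0\}$, a space of dimension at most $N^2$. Since $\nu\ge1/N$, the norm $\dn\cdot$ and the Frobenius norm $\|\cdot\|_{\mathrm F}$ differ by a factor of at most $\sqrt N$. Apply the construction above also to each member of a fixed Frobenius-orthonormal basis of $\mathcal Z$. Extend the results to a linear map $\mathcal A$ on $\mathcal Z$. W.h.p., for all $Z'\in\mathcal Z$,
\[
\|\bar U^\top\mathcal A(Z')-Z'\|_{\mathrm F}\le N^{-2}\|Z'\|_{\mathrm F},\qquad
\|\mathcal A(Z')\|+\sqrt{\theta/\alpha}\,\max_i\|\mathcal A(Z')_i\|\le CN^{3/2}\|Z'\|_{\mathrm F}.
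\]
The map $Z'\mapsto\bar U^\top\mathcal A(Z')$ is therefore invertible on $\mathcal Z$. So $Z^{(t_0)}=\bar U^\top\mathcal A(Z')$ for some $Z'$ with $\|Z'\|_{\mathrm F}\le2N^{-7/2}\dn Z$. The matrix $E:=\sum_tE^{(t)}+\mathcal A(Z')$ satisfies the lemma.\qed

\end{document}
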